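# Unlocking Deep Networks: The Parallel Complexity of Evaluation and Training

Claude

*Autonomous unpublished manuscript*

## Abstract

The layers of a deep neural network must wait for one another, and many training methods use stale information to shorten the wait. This paper determines how much of it can be removed. Consider black-box networks with at most $L$ layers and $N$ neurons, whose layers are 1-Lipschitz but need not be smooth or contractive. With polynomially many processors and inverse-polynomial accuracy, the forward pass takes $\Theta(\min\{L,\sqrt N\})$ rounds of layer evaluations. Finding an $\epsilon$-stationary point of a $\varrho$-smooth loss with initial gap $\Delta$ takes $\Theta(\varrho\Delta\epsilon^{-2}\min\{L,\sqrt N\})$ rounds. The lower bounds hold for all randomized algorithms. We also determine, up to constant factors, the dependence on the accuracy, the Lipschitz constants and the number of processors. A Newton variant evaluates the network in parallel time $\tilde O(\sqrt N)$, including all arithmetic.

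## 1 Introduction

Backpropagation through a deep neural network (DNN) with $L$ layers performs $\Theta(L)$ layer operations one after another. Jaderberg et al. (2017) named these dependencies forward, backward and update locking. Data parallelism does not shorten this sequence, so $T$ gradient steps take $\Theta(TL)$ time however many processors are available.

Two lines of work try to remove the factor $L$. The first changes the training algorithm. Decoupled backpropagation (Huo et al., 2018; Zhuang et al., 2022) lets modules update from stale gradients, and Pham & Ahn (2025) combine it with decentralized data parallelism. Iterations become cheaper, but the convergence bounds worsen with the delay (Stich & Karimireddy, 2020; Ilin & Richtárik, 2026). Colin et al. (2019) proved an $\Omega(TL)$ lower bound for smooth losses and concluded that pipelining cannot help them. Their bound covers procedures confined to the span of earlier answers, and it places no limit on the width.

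The second line keeps the training algorithm and solves for all activations at once by Newton's method (Bellen & Zennaro, 1989; Danieli et al., 2023; Lim et al., 2024). Its general guarantee is $L$ iterations (Gonzalez et al., 2024), which improves to polylogarithmic time for sufficiently contractive smooth layers (Gonzalez et al., 2025). We know of no earlier $o(L)$ guarantee for general 1-Lipschitz layers of growing width.

This paper asks what locking costs when every algorithm is allowed. The contributions are as follows.

- We give an algorithm that recovers all activations of an arbitrary Lipschitz network from evaluations at stale points, and we prove that its number of rounds is optimal up to a constant factor (Theorems 4.4 and 4.5).
- We show that the arithmetic can be parallelized too (Theorem 4.6).
- We determine the round complexity of a whole training run (Theorem 4.8). The $\Omega(TL)$ barrier fails when $N\ll L^2$. When $N\gtrsim L^2$ it holds for every randomized method, including those that use stale or synthetic gradients.

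Several tools are borrowed. Randomized smoothing entered parallel optimization with Duchi et al. (2012), and the reweighting of Gaussian queries is due to Bubeck et al. (2019) and Carmon et al. (2023). The Newton analysis is modelled on short-step interior-point methods (Kojima et al., 1989; Nesterov & Nemirovskii, 1994), with smoothing in place of a barrier. The lower bounds use hidden random directions (Nemirovski, 1994; Bubeck et al., 2019) and a chain function in the style of Carmon et al. (2020).

Section 2 fixes the model and Section 3 presents the algorithms. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The proofs are in the appendices.

### Notations

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\Pi$ is the projection onto the unit ball. The letter $\xi$ denotes a standard Gaussian vector. We write $(s)_+=\max\{s,0\}$ and $[s]=\min\{(s)_+,1\}$. Logarithms are natural, and the constants in $O,\Omega,\Theta$ are absolute.

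## 2 Background

### 2.1 DNN training

A network maps a known input $h_0$ to the activations
$$h_l=\mathcal A_l(h_{l-1},w_l)\in\mathbb R^{n_l},\qquad 1\le l\le L .$$
It has $N=n_0+\dots+n_L$ neurons and weights $W=(w_1,\dots,w_L)\in\mathbb R^d$. When the weights are fixed, we write $F_l=\mathcal A_l(\cdot,w_l)$.

In training, the last layer outputs the loss of one sample, and the layers may depend on that sample. The objective $\Psi(W)$ is the average of $h_L$ over a dataset $\mathcal D$.

### 2.2 Backpropagation and locking

Given the activations and the Jacobians, the backward pass is a linear recursion. A parallel prefix product solves it in $O(\log^2N)$ time (Blelloch, 1990; Wang et al., 2020), after which all layers can update together. The remaining obstacle is forward locking, because the forward recursion is nonlinear.

### 2.3 Parallel computation model

An algorithm works in **rounds**. In each round it makes at most $Q$ queries, chosen from its random seed and all earlier answers. A query names one layer and any argument for that layer. The algorithm must succeed with probability at least $2/3$ on every network in the class.

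Our algorithms use only the values of the layers. Our lower bounds hold even if an answer describes the layer on an arbitrarily small neighbourhood of the query, and so includes every derivative that exists there. Computation and communication between rounds are free, except in Theorem 4.6, which counts all arithmetic.

## 3 Parallel forward pass

Suppose that $F_l$ is $\lambda_l$-Lipschitz, where $\lambda_l\ge1$ and $\lambda_1\cdots\lambda_L\le\Lambda$, and that $\|h_l\|\le R$. We want every $h_l$ to within $\delta$. Put
$$\kappa=\Lambda R/\delta .$$
With $\Lambda_l=\lambda_1\cdots\lambda_l$ and $\Lambda_0=1$, the maps $x\mapsto\Pi\big(F_l(R\Lambda_{l-1}x)/(R\Lambda_l)\big)$ have activations $h_l/(R\Lambda_l)$. For the algorithms we may therefore assume that the network is **normalized**: each $F_l$ is 1-Lipschitz with values in the unit ball, and the target accuracy is $1/\kappa$.

### 3.1 Smoothed network

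Define
$$G_l(x,\sigma)=\mathbb E\,F_l(x+\sigma\xi).$$
We use smoothing radii that grow along the network and decay in time. For parameters $a,b>0$, let
$$\sigma_l(t)=\exp(b\nu_l-at),\qquad \nu_l=n_0+\dots+n_{l-1}.$$
The smoothed activations are
$$m_0(t)=h_0,\qquad m_{l+1}(t)=G_{l+1}\big(m_l(t),\sigma_l(t)\big),$$
so that $m_l(\infty)=h_l$. The algorithm follows this path. It can move quickly because changes of the radii at different layers add in squares (Lemma 4.3).

### 3.2 Reweighting stale evaluations

Let $x_l(t)$ be the estimate of $m_l(t)$. In round $t$, every layer $F_{l+1}$ is evaluated at its stale input $c=x_l(t-1)$ and at $M$ Gaussian perturbations of it. No layer waits for another. Afterwards, with $\sigma=\sigma_l(t)$ and $u=(x_l(t)-c)/\sigma$, we set
$$x_{l+1}(t)=F_{l+1}(c)+\frac1M\sum_{i=1}^M e^{\langle u,\xi_i\rangle-\|u\|^2/2}\big(F_{l+1}(c+\sigma\xi_i)-F_{l+1}(c)\big).\tag{1}$$
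The weights move the Gaussian from the stale input to the new one, so (1) needs no further query. Algorithm 1 in Appendix E summarizes the method.

### 3.3 Newton variant

The arithmetic in (1) still passes through the layers in order. To avoid this, use one radius $\sigma$ for all layers. For $x=(x_1,\dots,x_L)$ and $x_0=h_0$, define
$$r_l=G_l(x_{l-1},\sigma)-x_l,\qquad J_l=\nabla_xG_l(x_{l-1},\sigma).$$
Let $\hat r_l$ and $\hat J_l$ be averages of $M$ independent copies of
$$F_l(x_{l-1}+\sigma\xi)-x_l\qquad\text{and}\qquad\sigma^{-1}\big(F_l(x_{l-1}+\sigma\xi)-F_l(x_{l-1})\big)\xi^T .$$
One step of the variant is
$$y_0=0,\quad y_l=\hat J_ly_{l-1}+\hat r_l,\qquad x\leftarrow x+y,\qquad\sigma\leftarrow e^{-a}\sigma .\tag{2}$$
The recursion for $y$ is affine, so a prefix product solves it.

## 4 Complexity analysis

**Assumption 4.1.** Each $F_l$ is $\lambda_l$-Lipschitz, for known $\lambda_l\ge1$ with $\lambda_1\cdots\lambda_L\le\Lambda$.

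**Assumption 4.2.** All activations satisfy $\|h_l\|\le R$.

The results are expressed through the **effective depth**
$$L_*=\min\left\{L,\ \sqrt{\frac{N\log\kappa}{\log Q}}\right\}.$$
When $\log\kappa$ and $\log Q$ have the same order, $L_*=\Theta(\min\{L,\sqrt N\})$.

The first lemma bounds the speed of the smoothed path.

**Lemma 4.3.** For a normalized network and all $t,t'\in[0,\infty]$,
$$\|m_l(t)-m_l(t')\|\le\frac{|\sigma_l(t)-\sigma_l(t')|}{\sqrt{2b}} .$$

*Proof.* See Appendix A.

### 4.1 Forward pass

**Theorem 4.4.** There is an absolute constant $C_0$ with the following property. Let Assumptions 4.1 and 4.2 hold, with $\kappa\ge N$ and $Q\ge C_0N^{10}$. With probability at least $1-Q^{-1/4}$, Algorithm 1 returns every activation to within $\delta$. It uses $O(L_*+\log\kappa)$ rounds, and never more than $L$.

*Proof.* See Appendix A.

**Theorem 4.5.** Let $R\ge4\delta$, $\kappa\ge16$ and $Q\ge\max\{L,3\}$. Consider computing $h_L$ to within $\delta$ under Assumptions 4.1 and 4.2.

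1. On networks of depth $L$ and uniform width $n\ge16\log Q$, every algorithm needs at least $\min\{L,\lfloor n\log\kappa/(16\log Q)\rfloor\}$ rounds.
2. Let $N\ge64\log Q\log\kappa$. On networks with at most $L$ layers and $N$ neurons, every algorithm needs $\Omega(L_*)$ rounds. If also $\kappa\ge N$ and $Q\ge C_0N^{10}$, the optimal number of rounds is $\Theta(L_*)$.

*Proof.* See Appendix B.

In the next theorem, a layer evaluation, an operation on real numbers and a Gaussian sample each take unit time.

**Theorem 4.6.** Let Assumptions 4.1 and 4.2 hold, with $\kappa\ge N$. With probability at least $2/3$, all activations can be computed to within $\delta$ in parallel time $O(\sqrt N\log^3N\log\kappa)$ on $N^{O(1)}$ processors.

*Proof.* See Appendix C.

### 4.2 Training

A training method need not complete any forward pass, and it may reuse information across iterations. Theorem 4.5 therefore does not settle the cost of training.

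Suppose that $\nabla\Psi$ is $\varrho$-Lipschitz, that $\Psi(0)-\inf\Psi\le\Delta$, and that we want $\|\nabla\Psi(W)\|\le\epsilon$. Measure weights in units of $\epsilon/\varrho$ and activations in units of $\epsilon^2/\varrho$. This leaves every $\lambda_l$ unchanged and gives $\varrho=\epsilon=1$, with gap
$$T=\varrho\Delta/\epsilon^2 .$$

**Assumption 4.7.** In these units, $\nabla\Psi$ is 1-Lipschitz and $\Psi(0)-\inf\Psi\le T$. For every sample and every $W$, Assumption 4.1 holds and $\|h_l\|\le R(1+\|W\|)$.

**Theorem 4.8.** There is an absolute constant $C$ with the following property. Put $\kappa=\Lambda R$ and suppose that
$$L\ge3,\quad T\ge C,\quad d\ge NT,\quad \min\{Q,R\}\ge(d|\mathcal D|)^C,\quad N\ge C\log Q\log\kappa .$$
Consider networks with at most $L$ layers, $N$ neurons and $d$ weights that satisfy Assumption 4.7. The optimal number of rounds for finding $W$ with $\|\nabla\Psi(W)\|\le1$ is
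$$\Theta(T\,L_*).$$
The lower bound holds already for a single sample.

*Proof.* See Appendix D.

Thus, in the worst case, gradient descent with the forward pass of Algorithm 1 is optimal. Overlapping its iterations can save only a constant factor.

## 5 Examples

In the first three examples, $Q\ge C_0N^{10}$ and $R/\delta\ge N$ are polynomial in $N$.

**Depth against width.** For 1-Lipschitz layers of uniform width $n\ge16\log Q$, the forward pass takes between $\Omega(\min\{L,n\})$ and $O(\min\{L,\sqrt{Ln}\})$ rounds. It can therefore be done in $o(L)$ rounds if and only if $n=o(L)$. The upper bound applies to ReLU networks and recurrent networks with orthogonal weight matrices.

**Expanding layers.** Let layers of the same width be $(1+\mu)$-Lipschitz, where $(\log N)/L\le\mu\le1$. Then $\log\kappa=\Theta(\mu L)$, and $o(L)$ rounds suffice if and only if $n\mu=o(\log Q)$. Exponential sensitivity to the input does not by itself prevent a speedup.

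**Stochastic gradient descent without staleness.** A gradient step of size at most $2/\varrho$ on a convex $\varrho$-smooth loss is a 1-Lipschitz map. Fix the mini-batches and regard each step as a layer. Then $L$ steps in $\mathbb R^n$ can be reproduced, iterate by iterate, in $O(\sqrt{Ln})$ rounds of gradient queries.

**Decoupled training.** With $K$ equal modules, one iteration of the method of Pham & Ahn (2025) takes $O(L/K)$ rounds. In the setting of Theorem 4.8, with $\log\kappa=\Theta(\log Q)$ and $N$ a large multiple of $L^2$, it needs $\Omega(TK)$ iterations in the worst case. This holds for any step sizes and any number of data-groups within the query budget.

## 6 Conclusion

For black-box Lipschitz networks with at most $L$ layers and $N$ neurons, locking costs $\Theta(L_*)$ rounds per forward pass and $\Theta(TL_*)$ rounds per training run. Two questions remain open. First, the bounds are tight over all ways of distributing the neurons among the layers, but for a prescribed uniform width $n\ll L$ they leave a gap between $n$ and $\sqrt{Ln}$. Second, the algorithms use a large polynomial number of processors and have not been tested experimentally. We do not know whether nearly linear work suffices.

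## References

- Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- Bellen, A., Zennaro, M. Parallel algorithms for initial-value problems for difference and differential equations. *J. Comput. Appl. Math.*, 1989.
- Blelloch, G. Prefix sums and their applications. Technical report, CMU, 1990.
- Bubeck, S., Jiang, Q., Lee, Y. T., Li, Y., Sidford, A. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.
- Carmon, Y., Duchi, J., Hinder, O., Sidford, A. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Carmon, Y., et al. ReSQueing parallel and private stochastic convex optimization. *FOCS*, 2023.
- Colin, I., Dos Santos, L., Scaman, K. Theoretical limits of pipeline parallel optimization and application to distributed deep learning. *NeurIPS*, 2019.
- Danieli, F., et al. DeepPCR: Parallelizing sequential operations in neural networks. *NeurIPS*, 2023.
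- Duchi, J., Bartlett, P., Wainwright, M. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 2012.
- Gonzalez, X., Warrington, A., Smith, J., Linderman, S. Towards scalable and stable parallelization of nonlinear RNNs. *NeurIPS*, 2024.
- Gonzalez, X., Kozachkov, L., Zoltowski, D., Clarkson, K., Linderman, S. Predictability enables parallelization of nonlinear state space models. arXiv:2508.16817, 2025.
- Huo, Z., Gu, B., Yang, Q., Huang, H. Decoupled parallel backpropagation with convergence guarantee. *ICML*, 2018.
- Ilin, I., Richtárik, P. Demystifying pipeline parallelism: First theory for PipeDream. arXiv:2606.03498, 2026.
- Jaderberg, M., et al. Decoupled neural interfaces using synthetic gradients. *ICML*, 2017.
- Kojima, M., Mizuno, S., Yoshise, A. A polynomial-time algorithm for a class of linear complementarity problems. *Math. Program.*, 1989.
- Lim, Y. H., Zhu, Q., Selfridge, J., Kasim, M. F. Parallelizing non-linear sequential models over the sequence length. *ICLR*, 2024.
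- Nemirovski, A. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
- Nesterov, Y., Nemirovskii, A. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
- Pham, V. H., Ahn, H.-S. Distributed deep learning using stochastic gradient staleness. arXiv:2509.05679, 2025.
- Stich, S., Karimireddy, S. P. The error-feedback framework: SGD with delayed gradients. *JMLR*, 2020.
- Wang, S., Bai, Y., Pekhimenko, G. BPPSA: Scaling back-propagation by parallel scan algorithm. *MLSys*, 2020.
- Zhuang, H., Wang, Y., Liu, Q., Lin, Z. Fully decoupled neural network learning using delayed gradients. *IEEE Trans. Neural Netw. Learn. Syst.*, 2022.

## Appendix A. Proofs of Lemma 4.3 and Theorem 4.4

**Proof of Lemma 4.3.** Use the same $\xi$ in both expectations. Jensen's inequality and the Lipschitz property give
$$\|G_{l+1}(x,\sigma)-G_{l+1}(x',\sigma')\|^2\le\mathbb E\|x-x'+(\sigma-\sigma')\xi\|^2=\|x-x'\|^2+n_l(\sigma-\sigma')^2 .\tag{3}$$
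By induction on $l$,
$$\|m_l(t)-m_l(t')\|^2\le(e^{-at}-e^{-at'})^2\sum_{j<l}n_je^{2b\nu_j}.$$
Since $\nu_{j+1}=\nu_j+n_j$, the sum is at most $\int_0^{\nu_l}e^{2bs}\,ds\le e^{2b\nu_l}/(2b)$. ∎

**Proof of Theorem 4.4.** Choose
$$b=\frac{\log\kappa}N,\quad\rho=\sqrt{\frac{\log Q}{32}},\quad e^a=1+\min\{1,\rho\sqrt{2b}\},\quad t_*=\Big\lceil\frac{4\log\kappa}a\Big\rceil,\quad M=\Big\lfloor\frac QN\Big\rfloor-1 .\tag{4}$$
For $C_0$ large, $\rho\ge3$ and $M\ge Q/(2N)$. A round uses $L(M+1)\le Q$ queries. Since $a\ge\frac12\min\{1,\rho\sqrt{2b}\}$,
$$t_*=O\big(\log\kappa+\sqrt{N\log\kappa/\log Q}\big).$$
If $t_*>L$, the algorithm runs the ordinary forward pass. So assume $t_*\le L$.

Call the update (1) at $(t,l)$ *good* if
$$\|x_{l+1}(t)-G_{l+1}(x_l(t),\sigma_l(t))\|\le\sigma_l(t)/L .$$
By (3), each $G_l(\cdot,\sigma)$ is 1-Lipschitz, and $\sigma_l(t)$ increases with $l$. Hence, as long as all updates are good,
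$$\|x_l(t)-m_l(t)\|\le\sigma_l(t).\tag{5}$$
This also holds at $t=0$, because $x_l(0)=0$ and $\|m_l(0)\|\le1\le\sigma_l(0)$ for $l\ge1$.

Condition on the samples of earlier rounds and of earlier layers in round $t$, and suppose that their updates were good. These samples determine $c$ and $u$ in (1), and the $\xi_i$ are independent of them. By (5) and Lemma 4.3,
$$\|u\|\le1+\frac{e^a-1}{\sqrt{2b}}+e^a\le3+\rho\le2\rho .$$
The weight in (1) is the density of $\mathcal N(u,I)$ with respect to $\mathcal N(0,I)$. So (1) has conditional mean $G_{l+1}(x_l(t),\sigma)$. Each summand has second moment at most
$$\sigma^2\,\mathbb E\big[e^{2\langle u,\xi\rangle-\|u\|^2}\|\xi\|^2\big]=\sigma^2e^{\|u\|^2}(n_l+4\|u\|^2)\le\sigma^2n_le^{8\rho^2}=\sigma^2n_lQ^{1/4}.$$
By Chebyshev's inequality, the update fails to be good with probability at most $L^2n_lQ^{1/4}/M$. The sum over $l$ and $t$ is at most $2N^5Q^{-3/4}\le Q^{-1/4}$.

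If all updates are good, then (5) and Lemma 4.3 with $t'=\infty$ give
$$\|x_l(t_*)-h_l\|\le\sigma_l(t_*)\Big(1+\frac1{\sqrt{2b}}\Big)\le\kappa^{-3}(1+\sqrt N)\le\frac1\kappa .\qquad∎$$

## Appendix B. Proof of Theorem 4.5

**The hidden cone.** Let $\alpha^2=8\log Q/n\le1/2$ and $\beta=\sqrt{1-\alpha^2}$, so that $\beta\ge e^{-\alpha^2}$. For a unit vector $u\in\mathbb R^n$ and a small $\tau>0$, define
$$\psi(x;u)=\big(\beta\langle x,u\rangle-\alpha\|x-\langle x,u\rangle u\|-\tau\big)_+ .$$
This function is 1-Lipschitz by the Cauchy–Schwarz inequality, and $\psi(su;u)=(\beta s-\tau)_+$. If $\langle x,u\rangle\le\alpha\|x\|$, then $\beta\langle x,u\rangle\le\alpha\|x-\langle x,u\rangle u\|$, so $\psi(\cdot;u)$ vanishes near $x$.

For fixed $x$ and $u$ uniform on the sphere, the spherical cap bound (Ball, 1997, Lemma 2.2) states that
$$\Pr\big(\langle x,u\rangle>\alpha\|x\|\big)\le e^{-n\alpha^2/2}=Q^{-4}.\tag{6}$$
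Thus $\psi$ hides $u$, while a signal along $u$ loses only a fraction $O(\alpha^2)$ of its size.

**Part 1.** Let $H=\min\{L,\lfloor n\log\kappa/(16\log Q)\rfloor\}$, and assume $H\ge1$. Then $\beta^H\ge\kappa^{-1/2}$. Fix a unit vector $u_0$ and draw $u_1,\dots,u_H$ independently and uniformly from the sphere. Set
$$\lambda=\min\{\Lambda^{1/H},1/\beta\},\qquad h_0=Ru_0,\qquad F_l(x)=\lambda\,\psi(x;u_{l-1})\,u_l\quad(l\le H).$$
Any remaining layers are identities. Assumption 4.1 holds. For $l\le H$ we have $h_l=s_lu_l$, with deterministic $s_l\le R$. As $\tau\to0$,
$$s_H\to R\min\{1,\Lambda\beta^H\}\ge\min\{R,\delta\sqrt\kappa\}\ge4\delta .$$
Fix $\tau$ so that $s_H>\delta$.

Consider an algorithm with $H-1$ rounds. In its *truncated run*, the queries of round $t$ to layers $t<l\le H$ are answered as if those layers were zero. By induction, the answers in round $t$ depend only on the seed and $u_0,\dots,u_t$. A query in round $t$ to a layer $t<l\le H$ is therefore independent of $u_{l-1}$.

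By (6), with probability at least $1-HQ\cdot Q^{-4}\ge1-Q^{-2}$, every truncated answer is correct. On that event the truncated and real runs coincide.

The truncated output is independent of $u_H$, and it cannot be within $\delta$ of both $s_Hu_H$ and $-s_Hu_H$. The real run thus succeeds with probability at most $1/2+Q^{-2}<2/3$. The same bound then holds for some fixed choice of the vectors.

**Part 2.** Take
$$H=\min\Big\{L,\Big\lfloor\tfrac18\sqrt{N\log\kappa/\log Q}\Big\rfloor\Big\},\qquad n=\Big\lfloor\frac N{H+1}\Big\rfloor\ge\frac N{4H}.$$
The condition on $N$ gives $H\ge1$ and $n\ge16\log Q$. Also $n\log\kappa/(16\log Q)\ge H$. Part 1 with depth $H$ gives the lower bound $H=\Omega(L_*)$.

The condition on $N$ also gives $\log\kappa\le\sqrt{N\log\kappa/\log Q}$. Theorem 4.4, whose proof uses $N$ only as an upper bound on the number of neurons, then gives $O(L_*)$ rounds. ∎

## Appendix C. Proof of Theorem 4.6

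The network is normalized. We may assume $\log\kappa\le N$, since otherwise the ordinary forward pass is fast enough.

**A local norm.** Define the nonnegative quadratic forms
$$B_l(u,v)=(1+2/L)(\|u\|^2+\|v\|^2)-2\langle u,J_lv\rangle .$$
For $p=(p_1,\dots,p_L)$, with $p_0=0$ and $\|p\|_\infty=\max_l\|p_l\|$, put
$$\|p\|_{x,\sigma}^2=\sum_lB_l(p_l,p_{l-1})+\|p\|_\infty^2 .$$
The dual norm satisfies $\|r\|^*_{x,\sigma}\le\sum_l\|r_l\|$. Let $(\mathbf Mp)_l=p_l-J_lp_{l-1}$. Then
$$\|p\|^2_{x,\sigma}\le2\langle p,\mathbf Mp\rangle+5\|p\|_\infty^2 .\tag{7}$$

**Step 1: the inverse of $\mathbf M$ is bounded.** We claim that
$$\|y\|_{x,\sigma}\le7\|\mathbf My\|^*_{x,\sigma}.\tag{8}$$
Fix $k$ and a unit vector $p_k$. Set $p_{l-1}=J_l^Tp_l$ for $2\le l\le k$, and $p_l=0$ for $l>k$. Then $\|p\|_\infty=1$, and $\langle p,\mathbf My\rangle=\langle p_k,y_k\rangle$ for all $y$. Taking $y=p$ and using (7) gives $\|p\|^2_{x,\sigma}\le7$.

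With $s=\|\mathbf My\|^*_{x,\sigma}$, it follows that $\|y\|_\infty\le\sqrt7s$. Now (7) gives $\|y\|^2_{x,\sigma}\le2s\|y\|_{x,\sigma}+35s^2$, which implies (8).

**Step 2: the norm changes slowly.** Let $q=\max\{2,\log L\}$ and $\omega=4q$. The Jacobian $\nabla F_l$ exists almost everywhere, has norm at most 1, and satisfies $J_l=\mathbb E\nabla F_l(x_{l-1}+\sigma\xi)$. Hence
$$B_l(u,v)=2(\|u\|^2+\|v\|^2)\big(\mathbb E\,g(x_{l-1}+\sigma\xi)+1/L\big)$$
for a function $g$ with values in $[0,1]$.

Differentiating the Gaussian density, a derivative of $\mathbb Eg$ equals $\mathbb E[gZ]/\sigma$. Here $Z=\langle\xi,z\rangle$ for the derivative in a direction $z$, and $Z=\|\xi\|^2-n_{l-1}$ for the derivative in $\sigma$.

Gaussian hypercontractivity states that $\|Z\|_{L^q}\le(q-1)^{k/2}\|Z\|_{L^2}$ for polynomials of degree $k$. The two $L^q$ norms are thus at most $\sqrt q\|z\|$ and $q\sqrt{2N}$. By Hölder's inequality,
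$$|\mathbb E[gZ]|\le(\mathbb Eg)^{1-1/q}\|Z\|_{L^q}\le e\,(\mathbb Eg+1/L)\|Z\|_{L^q}.$$
Therefore
$$|\partial_zB_l|\le\frac{\omega\|z\|}\sigma B_l,\qquad|\partial_\sigma B_l|\le\frac{\omega\sqrt N}\sigma B_l .\tag{9}$$
So moving $x$ by $y$ changes the local norm and its dual by a factor of at most $\exp(\omega\|y\|_\infty/(2\sigma))$. Multiplying $\sigma$ by $e^{-a}$ changes them by a factor of at most $\exp(\omega\sqrt Na/2)$.

**Step 3: the second derivative.** Let $S_l[u,v,z]=\langle u,\nabla^2G_l[v,z]\rangle$. This form is symmetric in $v$ and $z$, and $\partial_zB_l(u,v)=-2S_l[u,v,z]$. Write $B_l(p)=B_l(p_l,p_{l-1})$. Polarizing the first inequality of (9), with $z=y_{l-1}$, gives
$$\big|S_l[p_l,y_{l-1},y_{l-1}]+S_l[y_l,p_{l-1},y_{l-1}]\big|\le\frac{\omega\|y\|_\infty}\sigma\sqrt{B_l(p)B_l(y)} .$$
The second term on the left equals $S_l[y_l,y_{l-1},p_{l-1}]$. By (9), its absolute value is at most $\omega\|p\|_\infty B_l(y)/(2\sigma)$. Summing over $l$,
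$$\Big|\sum_lS_l[p_l,y_{l-1},y_{l-1}]\Big|\le\frac{3\omega}{2\sigma}\|p\|_{x,\sigma}\|y\|^2_{x,\sigma}.\tag{10}$$

**Step 4: the derivative in $\sigma$.** Since $\mathbb E\xi=0$,
$$\langle p_l,\partial_\sigma G_l\rangle=\mathbb E\langle\nabla F_l^Tp_l-p_{l-1},\xi\rangle .$$
Also $\mathbb E\|\nabla F_l^Tp_l-p_{l-1}\|^2\le B_l(p)$. Two applications of the Cauchy–Schwarz inequality give
$$\|\partial_\sigma r\|^*_{x,\sigma}\le\sqrt N .\tag{11}$$

**Step 5: following the path.** Put
$$\vartheta=10^{-3},\qquad a=\frac{\vartheta}{2\omega\sqrt N},\qquad\mu(x,\sigma)=\frac\omega\sigma\|r(x,\sigma)\|^*_{x,\sigma}.$$
Start from $x=0$ and $\sigma=\omega L/\vartheta$, where $\mu\le\vartheta$. We show that (2) preserves $\mu\le\vartheta$ whenever
$$\frac\omega\sigma\sum_l\|\hat r_l-r_l\|\le\frac\vartheta{20},\qquad\sum_l\|\hat J_l-J_l\|\le\frac\vartheta{20}.\tag{12}$$

Let $\eta=\omega\|y\|_{x,\sigma}/\sigma$. By (2) and (12),
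$$\frac\omega\sigma\|\mathbf My-r\|^*_{x,\sigma}\le\frac{\vartheta(1+\eta)}{20}.$$
By (8), $\eta\le7\vartheta+7\vartheta(1+\eta)/20$, so $\eta\le8\vartheta$.

The derivative of $r$ in $x$ is $-\mathbf M$. Taylor's formula, (10) and Step 2 therefore give
$$\mu(x+y,\sigma)\le e^{3\eta/2}\Big(\frac{\vartheta(1+\eta)}{20}+\frac34\eta^2\Big)\le\frac\vartheta8 .$$
By (11) and Step 2,
$$\mu(x+y,e^{-a}\sigma)\le e^{a+\vartheta/4}\Big(\frac\vartheta8+\frac\vartheta2\Big)\le\vartheta .$$

Stop once $\sigma\le1/(2N\kappa)$, which takes $O(\sqrt N\log N\log\kappa)$ steps. A unit vector supported on one layer has local norm at most $\sqrt7$, so $\|r_l\|\le\sqrt7\vartheta\sigma/\omega\le\sigma$. Also $\|G_l(\cdot,\sigma)-F_l\|\le\sigma\sqrt{n_{l-1}}$. Hence $\|x_l-h_l\|\le2N\sigma\le1/\kappa$.

**Step 6: cost.** The estimators are unbiased, and the Lipschitz property gives
$$\mathbb E\|\hat r_l-r_l\|^2\le\frac{\sigma^2n_{l-1}}M,\qquad\mathbb E\|\hat J_l-J_l\|^2\le\frac{n_{l-1}(n_{l-1}+2)}M .$$
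By Markov's inequality, (12) fails in a given step with probability $O(\omega N/\sqrt M)$. So $M=N^{O(1)}$ suffices for all steps together. The averages take $O(\log N)$ parallel time, and the prefix product in (2) takes $O(\log^2N)$. ∎

## Appendix D. Proof of Theorem 4.8

### Upper bound

Let $s=1/(4\sqrt d)$. Evaluate $\Psi$ to within $s^2/4$ at $W$ and at the $d$ points obtained by adding $s$ to one coordinate. By smoothness, each finite difference is within $s$ of the corresponding partial derivative. This gives a vector $g$ with $\|g-\nabla\Psi(W)\|\le1/4$.

If $\|g\|\le3/4$, return $W$. Otherwise replace $W$ by $W-g/(4\|g\|)$, which lowers $\Psi$ by at least $1/8-1/32$. Starting from $0$, there are at most $11T$ such steps, and $\|W\|\le3T$ throughout.

Each step runs $(d+1)|\mathcal D|$ copies of Algorithm 1 at once, each with $\lfloor\sqrt Q\rfloor$ queries per round. Their accuracy parameter is $64d(2+3T)\Lambda R\in[\kappa,\kappa^2]$. By Theorem 4.4 and the condition on $N$, a step takes $O(L_*)$ rounds. For $C$ large, the total failure probability is below $1/3$.

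### Lower bound

We build a loss with $P=\Theta(T)$ hidden targets. Each target can be found only by sending the previous one through $H=\Theta(L_*)$ hidden layers. Take
$$H=\min\Big\{L-2,\Big\lfloor\tfrac1{28}\sqrt{N\log\kappa/\log Q}\Big\rfloor\Big\},\qquad n=\Big\lfloor\frac N{12H}\Big\rfloor .$$
Define $\alpha,\beta,\psi,\lambda$ as in Appendix B. For $C$ large we have $H\ge1$, $n\ge N/(24H)$ and $\alpha^2\le1/2$. Moreover $H\alpha^2\le\frac14\log\kappa$, so $\beta^H\ge\kappa^{-1/4}$.

Fix a unit vector $u_0\in\mathbb R^n$, and draw $u_1,\dots,u_{PH}$ independently and uniformly from the sphere. The targets are $\theta_j=u_{jH}$.

**The loss.** Fix a smooth nonincreasing function $\chi$ that equals 1 on $[0,1/8]$ and 0 on $[1/4,\infty)$. Put
$$\Phi(v)=\sqrt{1+\|v\|^2},\qquad D(v,\theta)=\Phi(v-\theta)-\Phi(v)-1 .$$
Then $D\in[-2,0]$ whenever $\|\theta\|\le1$. For $V=(v_1,\dots,v_P)\in(\mathbb R^n)^P$, let $a_0=1$ and $a_j=\chi(\|v_j-\theta_j\|)$. Define
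$$f(V)=\sum_{j=1}^P\big(\Phi(v_j)+a_{j-1}D(v_j,\theta_j)\big).$$
We have $f(0)-\inf f\le2P$. The Hessian is block tridiagonal, with blocks bounded by an absolute constant. So $\nabla f$ is $\ell$-Lipschitz for an absolute constant $\ell\ge1$.

Suppose that $\|v_P-\theta_P\|>1/8$, and let $j$ be the first index with $\|v_j-\theta_j\|>1/8$. Then $a_{j-1}=1$, so
$$\nabla_{v_j}f=\nabla\Phi(v_j-\theta_j)+D(v_{j+1},\theta_{j+1})\nabla_{v_j}a_j ,$$
where the last term is absent if $j=P$. Both terms are nonnegative multiples of $v_j-\theta_j$, and the first has norm at least $1/\sqrt{65}$. Hence
$$\|v_P-\theta_P\|>1/8\quad\Longrightarrow\quad\|\nabla f(V)\|>1/9 .\tag{13}$$

**The first layer.** This layer holds all the weights $V$ and ignores its input. Let $b_0=1$ and $b_j=\chi(\|v_j-\theta_j\|/2)$, so that $a_j>0$ implies $b_j=1$. For $1\le j\le P$, put
$$k_j=b_{j-1}\prod_{i=j}^P(1-b_i),\qquad e_j=[4k_j-2],\qquad g_j=[4k_j-3].$$
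Since $\sum_jk_j\le1$, at most one $e_j$ is nonzero. Also, $g_j>0$ implies $e_j=1$.

With $A=\sqrt R$ and $z_j=6HAj$, the layer outputs $(x,z,p)\in\mathbb R^{2n+3}$, where
$$x=A\sum_je_j\theta_{j-1},\qquad z=\sum_je_jz_j,\qquad p=4(c,g,v),$$
$$c=\sum_j\big(\Phi(v_j)+(1-g_j)a_{j-1}D(v_j,\theta_j)\big),\qquad g=\sum_jg_ja_{j-1},\qquad v=\sum_je_jv_j .$$

**The middle layers.** Let $\gamma=H/(H+1)$. For $1\le l\le H$, the $l$-th middle layer maps $(x,z,p)$ to $(x',\gamma z,p)$, where
$$x'=\lambda\gamma\sum_{j=1}^P\Big(\min\{A,\psi(x;u_{i-1})\}-\frac{|z-\gamma^{l-1}z_j|}H\Big)_+u_i,\qquad i=(j-1)H+l .\tag{14}$$
The $j$-th summand vanishes unless $|z-\gamma^{l-1}z_j|<HA$. These intervals are separated, because $\gamma^H\ge1/e$ and $6/e>2$.

Between two inputs, the sum in (14) therefore changes by at most $\|\Delta x\|+|\Delta z|/H$. The layer is thus Lipschitz with constant $\lambda\gamma(1+1/H)=\lambda$. Since $\lambda\beta\le1$, we also have $\|x'\|\le\|x\|$.

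If $e_j=1$, the middle layers turn $x=A\theta_{j-1}$ into $s_H\theta_j$, for a deterministic $s_H$ that does not depend on $j$. As $\tau\to0$,
$$s_H\to A\gamma^H\min\{1,\Lambda\beta^H\}\ge R^{1/4}/e>2 .$$
Fix $\tau$ so that $s_H\ge2$.

**The last layer.** It outputs
$$c+[g]\,D\big(v,\Pi(x/s_H)\big).$$
This value changes by at most $\frac34\|\Delta p\|+\frac12\|\Delta x\|$, so the layer is 1-Lipschitz.

If $g=0$, then $c=f(V)$. If $g>0$, then $e_j=1$ for exactly one $j$, and the last layer adds the term $g_ja_{j-1}D(v_j,\theta_j)$ missing from $c$. In both cases the network outputs $f(V)$.

**Scaling.** Put $W=9\ell V$, multiply all activations by $81\ell$, and take $P=\lfloor T/(162\ell)\rfloor$. Then $\Psi(W)=81\ell f(V)$ has a 1-Lipschitz gradient and gap at most $T$, and $\nabla\Psi=9\nabla f$.

The network has $H+2\le L$ layers, $(H+1)(2n+3)+2\le N$ neurons and $Pn\le d$ weights. Its activations have norm $O(PH\sqrt R+\sqrt P\|W\|)$, which is at most $R(1+\|W\|)$ for $C$ large. So Assumption 4.7 holds.

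**Counting rounds.** Consider an algorithm with $PH-1$ rounds. For round $t$, let $q$ be the largest integer with $qH<t$. In round $t$ of the *truncated run*, we delete the summands of (14) with $i>t$. In the first layer we replace $a_j$ and $b_j$ by zero for all $j>q$.

The truncated first layer depends only on $\theta_0,\dots,\theta_q$. Indeed, $e_j=a_{j-1}=0$ for $j>q+1$. For $j=q+1$, the coefficient $(1-g_j)a_{j-1}$ vanishes, because $a_q>0$ forces $k_{q+1}=1$. By induction, the queries of round $t$ depend only on the seed and $u_0,\dots,u_{t-1}$.

A truncated answer can differ from the true one only in two cases:

- A query $x$ to a middle layer has $\langle x,u_{i-1}\rangle>\alpha\|x\|$ for a deleted index $i$.
- A query to the first layer has $\|v_j-\theta_j\|\le1/2$ for some $j>q$. This implies $\langle v_j,\theta_j\rangle\ge\frac{\sqrt3}2\|v_j\|>\alpha\|v_j\|$.

In both cases the random vector has index at least $t$, so it is independent of the query. Each query involves at most $P$ such vectors. By (6), the two runs differ with probability at most $P^2HQ^{-3}\le1/Q$.

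The truncated output is independent of $\theta_P=u_{PH}$. By (6) and (13), it satisfies $\|\nabla\Psi\|\le1$ with probability at most $Q^{-4}$. The algorithm therefore succeeds with probability at most $2/Q<2/3$, on average and hence for some fixed choice of the vectors. So $PH=\Omega(TL_*)$ rounds are necessary. ∎

## Appendix E. The parallel forward pass

**Algorithm 1.** The input is a network satisfying Assumptions 4.1 and 4.2, an accuracy $\delta$ and a query budget $Q$.

1. Normalize the network as in Section 3, and choose the parameters (4). If $t_*>L$, run the ordinary forward pass and stop.
2. Set $x_l(0)=0$ for $l\ge1$, and $x_0(t)=h_0$ for all $t$.
3. For $t=1,\dots,t_*$:
   - For all $0\le l<L$ in parallel, draw fresh vectors $\xi_1,\dots,\xi_M$. Query $F_{l+1}$ at $x_l(t-1)$ and at each $x_l(t-1)+\sigma_l(t)\xi_i$.
   - Compute $x_1(t),\dots,x_L(t)$ by (1).
4. Return $R\Lambda_l\,x_l(t_*)$ for $1\le l\le L$.
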